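\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,microtype,booktabs}
\usepackage{enumitem,float,cite}
\usepackage[margin=29mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Rt}{\mathcal R}
\newcommand{\Dk}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}
\title{Chord length distributions\\under a constant width constraint}
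\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Blaschke--Lebesgue theorem says that, among planar bodies of given
constant width, the mean length of a random chord is smallest for the
Reuleaux triangle. We prove that this comparison holds for the whole
distribution. For every $\ell$ between zero and the width, the Reuleaux
triangle is the unique minimizer of the probability that a random chord
is longer than $\ell$. Consequently it minimizes the interaction energy
and the nonlocal perimeter of every nonnegative radial kernel, monotone
or not. This covers all Riesz energies and all fractional perimeters.
The chord comparison also holds in the hyperbolic plane, and on the
sphere for widths below $\pi/2$. The proof concerns the sine of the angle
between the boundary and a chord of given length. Its mean is the same
for all bodies of the class, and we show that its distribution is largest
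in the convex order for the Reuleaux triangle.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the lengths of the chords of a convex body of constant width.
The starting point is the interaction energy
\[
 \E_k(K)=\int_K\int_K k(|x-y|)\dd x\dd y .
\]
Bogosel \cite{Bogosel} proved that the Reuleaux triangle minimizes
$\E_k$ at given constant width when $k$ is close to a positive constant.
Now $\E_k(K)$ depends only on the distribution of the chord lengths of
$K$. Moreover, by Barbier's theorem, all bodies of the class are met by
the same measure of lines. This suggests a question in which no kernel
appears: does the Reuleaux triangle have the fewest chords longer than
$\ell$, for every $\ell$? We show that it does.

Let $\Rt$ be a Reuleaux triangle and $\Dk$ a disk, both of the same width
as $K$. We write $|K|$ for area and $P(K)$ for perimeter. We consider two
classical random chords.
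\begin{itemize}[noitemsep,topsep=2pt]
\item Choose a line meeting $K$ according to the normalized
motion-invariant measure. The length of its chord is $\sigma_K$.
\item Choose a point of $\partial K$ uniformly in arclength, and an
inward direction uniformly in angle. The length of the resulting chord
is $\tau_K$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $K$ be a body of constant width $w$ in the Euclidean plane, in the
hyperbolic plane, or on the unit sphere, with $w<\pi/2$ in the last case.
For every $0<\ell<w$,
\begin{align}
 \Prob(\sigma_\Rt>\ell)&\leq\Prob(\sigma_K>\ell)\leq\Prob(\sigma_\Dk>\ell),
 \label{eq:main-sigma}\\
 \Prob(\tau_\Rt>\ell)&\leq\Prob(\tau_K>\ell)\leq\Prob(\tau_\Dk>\ell).
 \label{eq:main-tau}
\end{align}
Equality in either lower bound for a single value of $\ell$ forces $K$ to
be a Reuleaux triangle. Equality in either upper bound forces $K$ to be a
disk.
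\end{theorem}

The content of the theorem lies in the lower bounds; the upper bounds
will follow from Jensen's inequality. The mean of $\sigma_K$ is
$\pi|K|/P(K)$, so integrating \eqref{eq:main-sigma} gives the
Blaschke--Lebesgue theorem in all three geometries. That theorem is not
used in the proof.

Other integrals of \eqref{eq:main-sigma} and \eqref{eq:main-tau} give the
following planar inequalities. Here $\mathrm dL$ is the invariant measure
on lines, normalized so that the lines meeting $K$ have measure $P(K)$,
and $\sigma(L)$ is the length of $K\cap L$.

\begin{corollary}\label{cor:functionals}
Let $k:(0,\infty)\to[0,\infty)$ be measurable. Among planar bodies of
constant width one, each functional below is minimized by $\Rt$ and
maximized by $\Dk$:
\begin{center}\normalfont
\begin{tabular}{@{}ll@{}}
\toprule
Functional & Definition\\
\midrule
Interaction energy & $\E_k(K)=\int_K\int_K k(|x-y|)\dd x\dd y$\\[3pt]
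Nonlocal perimeter & $\Per_k(K)=\int_K\int_{\R^2\setminus K}k(|x-y|)\dd x\dd y$\\[3pt]
Boundary potential & $\mathcal B_k(K)=\int_{\partial K}\int_K k(|x-y|)\dd y\dd s(x)$\\[3pt]
Chord integral, $q>0$ & $I_q(K)=\int_{L\cap K\ne\emptyset}\sigma(L)^q\dd L$\\[3pt]
Isotropic covariogram, $0\leq r<1$ &
 $C_K(r)=\frac1{2\pi}\int_{\mathbb S^1}|K\cap(K+r\nu)|\dd\nu$\\
\bottomrule
\end{tabular}
\end{center}
Whenever the value at $\Rt$ is finite and nonzero, $\Rt$ is the only
minimizer up to rigid motion. For $-1<q<0$, it is the only maximizer of
$I_q$.
\end{corollary}

The first row includes the Riesz kernels $r^{-s}$ for all $0<s<2$. The
second includes the fractional perimeters, for which $k(r)=r^{-2-s}$ and
$0<s<1$. Thus the ordinary perimeter is constant on the class, while
every fractional perimeter singles out the Reuleaux triangle.

The bounds in \eqref{eq:main-sigma} are explicit. In the plane, at width
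one, $\Prob(\sigma_\Dk>\ell)=\sqrt{1-\ell^2}$ and
\begin{equation}\label{eq:explicit}
 \Prob(\sigma_\Rt>\ell)=\frac{3\bar t}\pi\sqrt{1-\frac{\ell^2}4}
 +\frac3\pi\int_{\bar t}^{\pi/3}
 \cos\left(\arccos\frac{1-\ell^2-4\sin^2\frac t2}{4\ell\sin\frac t2}
 -\frac t2\right)\mathrm dt,
\end{equation}
where $\bar t=\pi/3-2\arcsin(\ell/2)$.

\subsection{Previous results}
The area minimum is due to Blaschke and Lebesgue
\cite{Blaschke,Lebesgue}; see \cite{MMO} for the general theory of
constant width. The spherical and hyperbolic versions were proved by
Leichtweiss \cite{Leichtweiss} and Ara\'ujo \cite{Araujo}. B\"or\"oczky
and Sagmeister \cite{BS} removed the smoothness assumption in the
hyperbolic case and obtained stability in all three geometries.

Several other functionals have the same extremal body. Henrot and
Lucardesi \cite{HL} treated the Cheeger constant, and Bogosel
\cite{BogoselCheeger} compared the areas and perimeters of all inner
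parallel sets. The latter is the closest analogue of
Theorem~\ref{thm:main} that we know, since it is also a one-parameter
family of inequalities whose integral is the area inequality. Torsional
rigidity, the first Dirichlet eigenvalue and concentric disk
intersections are treated in \cite{Bogosel}.

For interaction energies, \cite[Section~6]{Bogosel} covers kernels near a
constant, including nonradial ones, under both constant width and minimal
width constraints. It gives the Riesz exponents in an interval
$0<s<s_*$, where the indicative value of $s_*$ at constant width is about
$0.02$. That proof replaces $K$ by a subset made of a disk and three caps.
A proper convex subset is met by a smaller measure of lines than $\Rt$,
so it cannot give \eqref{eq:main-sigma} for small $\ell$; compare
\cite[Remark~3.4]{Bogosel}. We therefore work with the whole boundary of
$K$.

The integral geometry used below is in Santal\'o's book \cite{Santalo},
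and chord integrals are studied in \cite{LXYZ}. The covariogram and the
directional chord length distributions of $\Rt$ itself were computed in
\cite{Covariogram}. The disk is known to maximize the fractional
perimeter under the weaker constraint of given perimeter; see
\cite{FI,LYYYZ,Balls}. We have not found the lower bounds of
Theorem~\ref{thm:main}, or the fractional perimeter minimum, in the
literature.

Three ingredients of the proof are classical. Lemma~\ref{lem:holditch} is
a form of the moving chord computation behind Holditch's theorem
\cite{Holditch}; for its constant curvature version and its relation with
Barbier's theorem, see Monterde and Rochera \cite{MR}. The monotonicity
in Lemma~\ref{lem:arcs} expresses spindle convexity \cite{BLNP}. The
reduction of convex functions to the functions $(z-a)_+$ is the usual
criterion for the convex order \cite[Chapter~3]{SS}.

\subsection{Outline of the proof}
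Sections~\ref{sec:chords}--\ref{sec:order} prove Theorem~\ref{thm:main}
in the Euclidean plane, where scaling allows us to take $w=1$.
Section~\ref{sec:kernels} derives Corollary~\ref{cor:functionals}, and
Section~\ref{sec:curved} treats the other two geometries.
Appendix~\ref{app:moving} justifies the motion of a chord along a
boundary with corners.

Start at a random boundary point $x$ and follow the boundary, in a random
sense, to the point $y$ at distance $\ell$ from $x$. Let $\alpha$ be the
angle between the tangent at $x$ and the chord $xy$. Both probabilities
in Theorem~\ref{thm:main} are means of strictly concave functions of
$\sin\alpha$, and the mean of $\sin\alpha$ equals $\ell$ for every $K$.
It is therefore enough to show that $\sin\alpha$ is most dispersed for
$\Rt$.

Let $x'$ be the other end of the diameter issuing from $x$. The unit
circular arcs ending at $x'$ form a family indexed by an angle $t$. Put
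$e=(1-\ell^2)/2$ and let $T_e$ be the index of the arc through $y$. Up to
an affine change, $\sin\alpha$ equals $F_e(T_e)$, where $F_e$ is a
nondecreasing profile independent of $K$. Shortening the chord can only
increase the index. On $\Rt$, the boundary follows one of the arcs
exactly once it has passed a vertex. Writing $\av\cdot$ for the mean, we
obtain for $f>e$ the chain
\begin{equation}\label{eq:chain}
 \av{F_f(T_e)}_K\leq\av{F_f(T_f)}_K=\av{F_f(T_f)}_\Rt=\av{F_f(T_e)}_\Rt .
\end{equation}
Each shorter length thus gives one inequality for the law of the single
variable $T_e$. We prove that $F_f$ is a concave function of $F_e$ on its
support. A maximum principle then converts \eqref{eq:chain} into the
convex order.

\subsection{Map of the results}
Table~\ref{tab:map} locates each step. Section~\ref{sec:profiles} is
written with a parameter $c>0$, so that it serves for all three
geometries.

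\begin{table}[H]
\small\centering
\begin{tabular}{|p{.40\textwidth}|p{.22\textwidth}|p{.27\textwidth}|}
\hline
\textbf{Step} & Euclidean plane & Sphere, hyperbolic plane\\ \hline
Chord lengths in terms of $\alpha$ & \eqref{eq:tails} & \eqref{eq:tails}\\ \hline
The mean of $\sin\alpha$ is fixed & Lemma~\ref{lem:holditch} & \eqref{eq:curved-mean}\\ \hline
Comparison arcs and their index & Lemmas~\ref{lem:arcs}, \ref{lem:reuleaux}
 & Subsection~\ref{sec:curved-arcs}\\ \hline
Relative concavity of the profiles & Lemma~\ref{lem:ratio}, $c=1$
 & Lemma~\ref{lem:ratio}, $c=\cos w$ or $\cosh w$\\ \hline
Convex order and equality & Theorem~\ref{thm:order} & Subsection~\ref{sec:curved-final}\\ \hline
\end{tabular}
\caption{Steps in the proof of Theorem~\ref{thm:main}.}\label{tab:map}
\end{table}

\section{Chords of prescribed length}\label{sec:chords}
Until Section~\ref{sec:curved}, $K$ is a planar body of constant width
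one, so $P(K)=\pi$. We write $B(z)$ for the closed unit disk centered at
$z$. We use the width constraint in the following standard form
\cite{MMO}.
\begin{itemize}
\item[(W)] The diameter of $K$ is one. If $\nu$ is the inner unit normal
of a supporting line at $x\in\partial K$, then $x+\nu\in K$.
\end{itemize}
In particular $K\subset B(x+\nu)$, so $K$ is strictly convex. Applying
(W) at the point of $K$ nearest to a given exterior point shows that
\begin{equation}\label{eq:complete}
 K=\bigcap_{z\in K}B(z).
\end{equation}
The part of a unit circle lying in a different unit disk is an arc
shorter than a half circle. Hence \eqref{eq:complete} implies that $K$
contains every minor unit circular arc joining two of its points.

A boundary point is \emph{regular} if it has only one supporting line.
All but countably many boundary points are regular. For a regular point
$x$ we put $x'=x+\nu$. This is the only point $z\in K$ at distance one
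from $x$, because for any such $z$ the disk $B(z)$ supports $K$ at $x$.

\subsection{The chord angles}
Given a boundary arc, the angle between its chord and a supporting line
at either endpoint is always measured on the side of the arc.

\begin{lemma}\label{lem:acute}
Let $y$ move along $\partial K$ from a point $x$, in either sense. Until
$|x-y|$ first equals one, this distance increases strictly, and every
supporting line at $x$ or $y$ makes an acute angle with the chord $xy$.
\end{lemma}
\begin{proof}
A chord of length less than one is not perpendicular to a supporting line
at an endpoint. Otherwise (W) would extend it inside $K$ beyond its other
endpoint, contradicting strict convexity.

Consider the open arc from $x$ to the first point at distance one. The
pairs formed by a point $y$ of this arc and a supporting line at $y$ form
a connected set. On this set the angle $\beta$ at $y$ is continuous,
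differs from $\pi/2$, and tends to zero as $y\to x$. Thus $\beta<\pi/2$.
The same argument applies to the one-sided tangent at $x$, and then, by
connectedness, to all supporting lines at $x$. The one-sided derivatives
of $|x-y|$ with respect to arclength have the form $\cos\beta>0$.
\end{proof}

Let $x$ be regular, and let $\Gamma^+$ and $\Gamma^-$ be the
counterclockwise and clockwise boundary arcs from $x$ to $x'$. For
$0<\ell<1$, each $\Gamma^\pm$ contains exactly one point
$y^\pm(x,\ell)$ at distance $\ell$ from $x$. Denote the angle of the
corresponding chord at $x$ by $\alpha^\pm(x,\ell)\in(0,\pi/2)$.

We choose $x$ according to normalized arclength and, independently, one
of the two signs with equal probabilities. The angle becomes a random
variable $\alpha_\ell$. Probability and mean on this space are denoted by
$\Prob_K$ and $\av\cdot_K$.

A ray from $x$ at angle $a\in(0,\pi)$ from the counterclockwise tangent
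cuts a chord longer than $\ell$ exactly when $\alpha^+<a<\pi-\alpha^-$.
In the coordinates given by the entry point and this angle, the invariant
density of oriented lines is $\sin a\dd a\dd s$ \cite{Santalo}.
Integration in $a$ gives
\begin{equation}\label{eq:tails}
 \Prob(\sigma_K>\ell)=\av{\cos\alpha_\ell}_K,\qquad
 \Prob(\tau_K>\ell)=1-\frac2\pi\av{\alpha_\ell}_K .
\end{equation}

\begin{lemma}[The moving chord identity]\label{lem:holditch}
For $0<\ell<1$ we have $\av{\sin\alpha_\ell}_K=\ell$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the counterclockwise arclength parametrization of
$\partial K$. By Lemma~\ref{lem:moving}, in complex notation,
\[
 \gamma(u(s))-\gamma(s)=\ell\exp(i\vartheta(s)),
\]
where $u$ is an increasing bi-Lipschitz reparametrization of the boundary
and $\vartheta$ is a Lipschitz function which gains $2\pi$ over one
period. For almost every $s$, the tangent directions at the two endpoints
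are $\vartheta-\alpha$ and $\vartheta+\beta$, where
$\alpha=\alpha^+(\gamma(s),\ell)$ and
$\beta=\alpha^-(\gamma(u(s)),\ell)$. Differentiation gives
\begin{equation}\label{eq:moving}
 u'\cos\beta=\cos\alpha,\qquad u'\sin\beta+\sin\alpha=\ell\vartheta'.
\end{equation}
Integrating the second identity yields
$\int_{\partial K}(\sin\alpha^-+\sin\alpha^+)\dd s=2\pi\ell$. It remains
to divide by $2P(K)=2\pi$.
\end{proof}

\subsection{The comparison arcs}
Fix a regular point $x$ and let $\Gamma$ be one of the arcs $\Gamma^\pm$.
For $y\in\Gamma\setminus\{x'\}$, let $m=|y-x'|\in(0,1]$ and
$\psi=\angle xx'y\in[0,\pi/2)$. Let $b(m)=\arccos(m/2)$ be the base angle
of the isosceles triangle with sides $1,1,m$. We define the \emph{index}
of $y$ by
\begin{equation}\label{eq:index}
 t=b(m)-\psi .
\end{equation}
The triangle $xx'y$ has sides $1$ and $m$ at $x'$, and its third side is
shorter than one. Hence $\psi<b(m)$, that is, $t>0$.

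Let $W$ be the point at distance one from $x'$ with $\angle xx'W=t$, on
the side of the line $xx'$ opposite to $\Gamma$. Then
$\angle Wx'y=b(m)$, so $|W-y|=1$. We call the minor arc from $y$ to $x'$
with center $W$ the \emph{comparison arc}. Its central angle is
$\varphi=\angle x'Wy$, and $0<\varphi\leq\pi/3$ because $m\leq1$.

\begin{lemma}\label{lem:arcs}
The index equals $\pi/3$ at $x$ and is nonincreasing along $\Gamma$. If
$\ell=|x-y|>0$ and $\alpha$ is the chord angle at $x$, then
\begin{align}
 \frac{1-\ell^2}2&=\sin t\sin\varphi-(1-\cos t)(1-\cos\varphi),
 \label{eq:linkage}\\
 1-\cos\varphi&=\frac{1+\ell^2}2-\ell\sin\alpha .\label{eq:affine}
\end{align}
\end{lemma}
\begin{proof}
At $y=x$ we have $m=1$ and $\psi=0$, so $t=\pi/3$. Let $y_1$ come after
$y$ on $\Gamma$, with parameters $m_1,\psi_1,t_1$. Strict convexity gives
$\psi_1>\psi$. If $\psi_1\geq\pi/2-t$, then $t_1<t$, since
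$b(m_1)<\pi/2$.

Suppose that $\psi_1<\pi/2-t$. In polar coordinates about $x'$, the
comparison arc of $y$ consists of the points with radius $\mu\in(0,m]$
and angle $b(\mu)-t$. These angles fill $[\psi,\pi/2-t)$. The arc
therefore meets the ray $x'y_1$, at a radius $\mu$ with
$b(\mu)=\psi_1+t$. The arc lies in $K$, and $y_1$ is the last point of
$K$ on this ray, so $m_1\geq\mu$. Since $b$ is decreasing,
$t_1=b(m_1)-\psi_1\leq t$.

For \eqref{eq:linkage}, choose coordinates in which
\[
 W=(0,0),\quad x'=(1,0),\quad x=(1-\cos t,\sin t),\quad
 y=(\cos\varphi,\sin\varphi),
\]
and expand $|x-y|^2$. For \eqref{eq:affine}, compute $m^2/2$ in the
triangles $x'Wy$ and $x'xy$. The latter has angle $\pi/2-\alpha$ at $x$.
\end{proof}

\section{The Reuleaux profiles}\label{sec:profiles}
This section concerns only the right side of \eqref{eq:linkage}. Fix
$c>0$, which equals one in the Euclidean plane, and set
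\begin{equation}\label{eq:Lambda}
 \begin{gathered}
 \Lambda(t,\varphi)=\sin t\sin\varphi-c(1-\cos t)(1-\cos\varphi),\\
 \omega=\arccos\frac c{1+c}<\frac\pi2,\qquad
 v_*=1-\cos\omega=\frac1{1+c}<1 .
 \end{gathered}
\end{equation}
For $c=1$ these constants are $\omega=\pi/3$ and $v_*=1/2$.

\subsection{Level curves}
We have
\[
 \partial_\varphi\Lambda=\sin t\cos\varphi
 \left(1-c\tan\frac t2\tan\varphi\right),\qquad
 c\tan\frac\omega2\tan\omega=1 .
\]
Thus $\partial_\varphi\Lambda>0$ on $(0,\omega]^2$ except at
$(\omega,\omega)$. By symmetry the same holds for $\partial_t\Lambda$.
Moreover, $\Lambda$ vanishes on the axes and
$\Lambda(\omega,\omega)=v_*$.

For $0<e<v_*$, define $t_e$ by $\Lambda(t_e,\omega)=e$. The map
$e\mapsto t_e$ is an increasing bijection from $(0,v_*)$ onto
$(0,\omega)$. The level curve $\{\Lambda=e\}$ in $(0,\omega]^2$ is the
graph of a smooth decreasing function $\varphi$ of $t\in[t_e,\omega]$.
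On this curve put
\[
 V(t,e)=1-\cos\varphi .
\]
By the implicit function theorem, $V$ is smooth in both variables, up to
the endpoints in $t$, and $\partial_tV<0$. The function $V(\cdot,e)$ maps
$[t_e,\omega]$ onto $J_e=[1-\cos t_e,v_*]\subset(0,1)$. Also,
\begin{equation}\label{eq:ode}
 \partial_eV=g(V,e),\qquad
 g(v,e)=\frac{\sin\varphi}{\partial_\varphi\Lambda(t,\varphi)},
\end{equation}
where $(t,\varphi)$ is the point of the level curve with
$1-\cos\varphi=v$. The function $g$ is smooth and positive.

\subsection{Convexity of the velocity}
The next lemma is the main analytic step. We approximate $g$ by Laurent
series with nonnegative coefficients, and use the fact that every integer
power of $v$ is convex on $(0,\infty)$.

\begin{lemma}\label{lem:convex}
For $0<e<v_*$ we have $\partial_v^2g(v,e)>0$ on $J_e$.
\end{lemma}
\begin{proof}
Fix $e$ and regard $Z=\sin t\sin\varphi$ as a function of $v\in J_e$.
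Since $\sin^2\varphi=v(2-v)$,
\[
 \frac{\sin\varphi}v\,\Lambda
 =\sin t\,(1+\cos\varphi)-c(1-\cos t)\sin\varphi
 =\partial_\varphi\Lambda+\sin t .
\]
Multiplying by $v/\sin\varphi$ gives
$e=v\,\partial_\varphi\Lambda/\sin\varphi+Z/(2-v)$. Hence
\begin{equation}\label{eq:g}
 g=\frac v{e-Z/(2-v)},\qquad 0<\frac Z{2-v}<e .
\end{equation}

We construct $Z$ by iteration. For $0\leq z\leq\sin\varphi$, let
\[
 \Theta_v(z)=e+cv\left(1-\sqrt{1-\frac{z^2}{v(2-v)}}\right).
\]
If $z=\sin t_1\sin\varphi$ with $0\leq t_1\leq t$, then
$\Theta_v(z)-z=e-\Lambda(t_1,\varphi)$. Therefore $Z$ is the only fixed
point of $\Theta_v$ in $[0,Z]$. The map $\Theta_v$ is continuous and
increasing, and $\Theta_v\geq e$. It follows that the sequence
\[
 Z_0=e,\qquad Z_{n+1}=\Theta_v(Z_n)
\]
increases to $Z$ at every $v\in J_e$.

Let $\mathcal C$ be the set of functions on $J_e$ given by convergent
series $\sum_{j\in\mathbb Z}a_jv^j$ with all $a_j\geq0$. Its elements are
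convex. It contains $v$, $1/v$ and $1/(2-v)$. Series of nonnegative terms
may be rearranged, so $\mathcal C$ is closed under products and under
pointwise convergent countable sums. The Taylor series of
$1-\sqrt{1-z}$ has nonnegative coefficients and converges on $[0,1]$.
By induction, $Z_n-e\in\mathcal C$ for every $n$. The binomial formula
then gives $Z_n^j-e^j\in\mathcal C$ for all $j\geq0$.

Since $Z_n\leq Z$, the bound in \eqref{eq:g} allows us to expand
\[
 g_n:=\frac v{e-Z_n/(2-v)}
 =\sum_{j=0}^\infty\frac{v\,Z_n^j}{e^{j+1}(2-v)^j}.
\]
Thus $g_n-g_0\in\mathcal C$, and its pointwise limit $g-g_0$ is convex.
Finally,
\[
 g_0=\frac1e\left(\frac1{1-v}-(1-v)\right),\qquad\text{so}\qquad
 \partial_v^2g\geq g_0''=\frac2{e(1-v)^3}>0. \qedhere
\]
\end{proof}

\subsection{Comparison of two profiles}
For $0<e<v_*$ we define the profile
\begin{equation}\label{eq:profile}
 F_e(t)=\begin{cases}0,&0\leq t\leq t_e,\\
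 v_*-V(t,e),&t_e\leq t\leq\omega .\end{cases}
\end{equation}
It is Lipschitz and nondecreasing. Its restriction to $[t_e,\omega]$ is
smooth and has positive derivative.

\begin{lemma}[Relative concavity]\label{lem:ratio}
Let $0<e<f<v_*$. On $[t_f,\omega]$, the ratio $\rho=F_f'/F_e'$ is smooth
and satisfies $\rho>0$ and $\rho'<0$.
\end{lemma}
\begin{proof}
For $t\in[t_f,\omega]$, the value $V(t,a)$ is defined for all
$a\in[e,f]$. Differentiating \eqref{eq:ode} in $t$ gives
$\partial_a\log(-\partial_tV)=\partial_vg(V,a)$. Consequently
\[
 \log\rho(t)=\int_e^f\partial_vg(V(t,a),a)\dd a,\qquad
 \frac{\rho'(t)}{\rho(t)}
 =\int_e^f\partial_v^2g(V(t,a),a)\,\partial_tV(t,a)\dd a .
\]
The last integrand is negative by Lemma~\ref{lem:convex}.
\end{proof}

\section{Convex order and chord lengths}\label{sec:order}
We return to the body $K$. For the rest of this section $c=1$, but we keep
the symbols $\omega$ and $v_*$ for later use. We label a length
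$\ell\in(0,1)$ by its \emph{level} $e=(1-\ell^2)/2\in(0,v_*)$, so that
higher levels correspond to shorter chords.

\subsection{The index as a random variable}
Let $T_e$ be the index of $y^\pm(x,\ell)$. By \eqref{eq:linkage}, the pair
$(T_e,\varphi)$ lies on the level curve $\{\Lambda=e\}$. Hence
$T_e\in[t_e,\omega]$ and $1-\cos\varphi=V(T_e,e)$. Lemma~\ref{lem:arcs}
now gives
\begin{equation}\label{eq:sine-profile}
 \sin\alpha_\ell=\frac\ell2+\frac{F_e(T_e)}\ell,\qquad
 T_e\leq T_f\quad(e\leq f).
\end{equation}

\begin{lemma}\label{lem:reuleaux}
For the Reuleaux triangle there is a random variable $U$, uniform on
$(0,\omega)$, such that $T_e=\max\{U,t_e\}$ for all $e$. In particular
$F_f(T_e)=F_f(T_f)$ whenever $e\leq f$.
\end{lemma}
\begin{proof}
The point $x$ lies on one of the three arcs, and $x'$ is the opposite
vertex. The arc $\Gamma$ first runs to a second vertex along the circle
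centered at $x'$. On this part $\varphi=\omega$, so $T_e=t_e$. It then
runs to $x'$ along the circle centered at the third vertex $W_0$. On this
part $W=W_0$, and the index has the constant value $U=\angle xx'W_0$.
This angle is uniform on $(0,\omega)$. By monotonicity $T_e\geq U$, and
we always have $T_e\geq t_e$, which proves the formula. Since $F_f$
vanishes on $[0,t_f]$ and $t_e\leq t_f$, both $F_f(T_e)$ and $F_f(T_f)$
equal $F_f(U)$.
\end{proof}

This proves the chain \eqref{eq:chain}. Its inequality follows from
$T_e\leq T_f$ and the monotonicity of $F_f$. Its first equality follows
from Lemma~\ref{lem:holditch} and \eqref{eq:sine-profile}, applied at the
level $f$. Its second equality is Lemma~\ref{lem:reuleaux}.

\subsection{Sharp comparison and equality}
\begin{theorem}[Convex order of the chord angles]\label{thm:order}
Let $K$ have constant width one, let $0<\ell<1$, and let $G$ be
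continuous and convex on $[0,1]$. Then
\begin{equation}\label{eq:order}
 \av{G(\sin\alpha_\ell)}_\Dk\leq\av{G(\sin\alpha_\ell)}_K
 \leq\av{G(\sin\alpha_\ell)}_\Rt .
\end{equation}
If $G$ is strictly convex, equality holds on the left only for disks and
on the right only for Reuleaux triangles.
\end{theorem}
\begin{proof}
Let $e$ be the level of $\ell$, and put
\[
 D(t)=\Prob_K(T_e>t)-\Prob_\Rt(T_e>t).
\]
For every Lipschitz function $H$ on $[t_e,\omega]$,
\begin{equation}\label{eq:layer}
 \av{H(T_e)}_K-\av{H(T_e)}_\Rt=\int_{t_e}^\omega H'(t)D(t)\dd t .
\end{equation}
For $z\in[t_e,\omega]$, let $\Psi(z)$ be this difference for
$H=(F_e-F_e(z))_+$. Thus
\[
 \Psi(z)=\int_z^\omega F_e'(t)D(t)\dd t .
\]
The function $\Psi$ is Lipschitz and $\Psi(\omega)=0$.
Lemma~\ref{lem:holditch} and \eqref{eq:sine-profile} give $\Psi(t_e)=0$.

\paragraph{The maximum principle.}
We claim that $\Psi\leq0$. Otherwise $\Psi$ has a maximum $M>0$ at some
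$z\in(t_e,\omega)$. Choose $f\in(e,v_*)$ with $t_f=z$, and let $\rho$ be
the ratio in Lemma~\ref{lem:ratio}. By \eqref{eq:chain},
\eqref{eq:layer} and an integration by parts,
\[
 0\geq\int_z^\omega F_f'D\dd t=-\int_z^\omega\rho\,\Psi'\dd t
 =\rho(z)M+\int_z^\omega\rho'\,\Psi\dd t .
\]
Since $\rho'<0$ and $\Psi\leq M$, the right side is at least
$\rho(z)M+M\int_z^\omega\rho'=M\rho(\omega)>0$. This contradiction proves
the claim.

By \eqref{eq:sine-profile}, $S=\sin\alpha_\ell$ is an increasing affine
function of $F_e(T_e)$. Let $S_0\in(0,1)$ be its value when $T_e=t_e$.
The claim says that
\[
 \av{(S-a)_+}_K\leq\av{(S-a)_+}_\Rt\qquad(a\geq S_0);
\]
above the value corresponding to $T_e=\omega$, both sides vanish. For
$S_0\leq S\leq1$ we have
\[
 G(S)=G(S_0)+G'(S_0+)(S-S_0)+\int_{(S_0,1)}(S-a)_+\,G''(\mathrm da),
\]
where $G''$ is a nonnegative measure. The mean of $S$ is the same for
both bodies. Taking means and using Tonelli's theorem proves the right
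inequality in \eqref{eq:order}.

\paragraph{Equality on the right.}
If $G$ is strictly convex, $G''$ charges every open subinterval of
$(0,1)$. Equality and the continuity of $\Psi$ then give $\Psi\equiv0$.
Hence $D=0$ almost everywhere, and $T_e$ has the same law for $K$ and for
$\Rt$. The two ends of \eqref{eq:chain} are now equal. For each $f>e$ we
therefore have, almost surely on $K$,
\begin{equation}\label{eq:rigid}
 F_f(T_e)=F_f(T_f).
\end{equation}
Both sides are continuous in $f$, so almost surely \eqref{eq:rigid} holds
for all $f\in[e,v_*)$. By Lemma~\ref{lem:reuleaux} and the equality of the
laws, the event $t_e<T_e<\omega$ has positive probability. Fix a regular
point $x$ and a sign with both properties, and define $f_0>e$ by
$t_{f_0}=T_e$.

For $e\leq f\leq f_0$, both $T_e$ and $T_f$ lie in $[t_f,\omega]$, where
$F_f$ is injective. Thus $T_f=T_e$ for these levels. The center $W$ is
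determined by the index, so a nondegenerate subarc of $\partial K$ lies on
the unit circle about one point $W$. By (W), this point belongs to $K$.
At the level $f_0$ we have $\varphi=\omega$, so the corresponding boundary
point $y_0$ is at distance one from both $x'$ and $W$. Hence
$x',W,y_0\in K$ form an equilateral triangle of side one. The Reuleaux
triangle $\Rt'$ with these vertices contains $K$. Applying
\eqref{eq:complete} to both bodies reverses the inclusion, so $K=\Rt'$.

\paragraph{The disk.}
For $\Dk$ the variable $S$ is constant, and hence equal to the common
mean. The left inequality in \eqref{eq:order} is thus Jensen's
inequality. If equality holds for a strictly convex $G$, both
$\alpha^+$ and $\alpha^-$ equal the same constant almost everywhere. By
\eqref{eq:moving}, $u'=1$ and $\vartheta'$ is constant. The tangent
direction $\vartheta-\alpha$ then turns at a constant rate, so
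$\partial K$ is a circle.
\end{proof}

\subsection{Proof of the planar chord inequalities}
The functions $G(z)=-\sqrt{1-z^2}$ and $G(z)=\arcsin z$ are continuous
and strictly convex on $[0,1]$. By \eqref{eq:tails},
Theorem~\ref{thm:order} gives \eqref{eq:main-sigma} and
\eqref{eq:main-tau} with their equality cases. This proves
Theorem~\ref{thm:main} in the Euclidean plane.

To obtain \eqref{eq:explicit}, use Lemma~\ref{lem:reuleaux} and note that
$t_e=\pi/3-2\arcsin(\ell/2)$. If $U\leq t_e$, then
$\sin\alpha_\ell=\ell/2$. If $U=t>t_e$, apply the law of cosines to the
triangle $Wxy$. It has sides $|xW|=2\sin(t/2)$, $|xy|=\ell$ and $|Wy|=1$,
and its angle at $x$ is $\pi-\alpha_\ell-t/2$.

\section{Integral functionals and interaction kernels}\label{sec:kernels}
\subsection{Energies, perimeters and chord integrals}
\begin{proof}[Proof of Corollary~\ref{cor:functionals}]
Describe a pair of points by the line $L$ through them and their
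coordinates $r_1,r_2$ on it. Then
$\mathrm dx\dd y=|r_1-r_2|\dd r_1\dd r_2\dd L$ \cite{Santalo}. For an
interval $I$ of length $\sigma$ and a measurable function $h\geq0$,
\begin{align*}
 \iint_{I\times I}h(|r_1-r_2|)\dd r_1\dd r_2
 &=2\int_0^\infty(\sigma-r)_+h(r)\dd r,\\
 \iint_{I\times(\R\setminus I)}h(|r_1-r_2|)\dd r_1\dd r_2
 &=2\int_0^\infty\min\{\sigma,r\}h(r)\dd r .
\end{align*}
We take $h(r)=rk(r)$ and write
$(\sigma-r)_+=\int_r^\infty\ind_{\{\sigma>\ell\}}\dd\ell$ and
$\min\{\sigma,r\}=\int_0^r\ind_{\{\sigma>\ell\}}\dd\ell$. The lines
meeting $K$ have measure $\pi$, so Tonelli's theorem gives
\begin{align}
 \E_k(K)&=2\pi\int_0^1\Prob(\sigma_K>\ell)
 \left(\int_0^\ell rk(r)\dd r\right)\mathrm d\ell,\label{eq:energy}\\
 \Per_k(K)&=2\pi\int_0^1\Prob(\sigma_K>\ell)
 \left(\int_\ell^\infty rk(r)\dd r\right)\mathrm d\ell .\label{eq:per}
\end{align}
Polar coordinates about a boundary point, the layer cake formula, and
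slicing parallel to $\nu$ give, respectively,
\begin{gather*}
 \mathcal B_k(K)=\pi^2\int_0^1\Prob(\tau_K>\ell)\,\ell k(\ell)\dd\ell,\\
 I_q(K)=\pi q\int_0^1\Prob(\sigma_K>\ell)\,\ell^{q-1}\dd\ell\quad(q>0),
 \qquad C_K(r)=\int_r^1\Prob(\sigma_K>\ell)\dd\ell .
\end{gather*}
All five weights are nonnegative and independent of $K$, so
Theorem~\ref{thm:main} gives the comparisons. If $K$ is not a Reuleaux
triangle, the lower bounds in that theorem are strict at every $\ell$.
The integrated inequality is then strict whenever the value at $\Rt$ is
finite and nonzero.

For $-1<q<0$ we have instead
\[
 I_q(K)=\pi+\pi|q|\int_0^1\Prob(\sigma_K\leq\ell)\,\ell^{q-1}\dd\ell .
\]
This is finite, because
$\Prob(\sigma_K\leq\ell)=\av{1-\cos\alpha_\ell}_K
\leq\av{\sin\alpha_\ell}_K=\ell$. The comparison is reversed, and it is
again strict unless $K$ is a Reuleaux triangle.
\end{proof}

The formula for $C_K$ gives slightly more. Unless $K$ is a Reuleaux
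triangle, $C_K-C_\Rt$ decreases strictly on $[0,1]$, from $|K|-|\Rt|$ to
zero. The measure of the positions of an oriented needle of length $r$
inside $K$ is $2\pi C_K(r)$. Thus a needle of any length below the width
has the least room in the Reuleaux triangle.

\subsection{Scope of the comparison}
Constant width cannot be replaced by minimal width, and the average over
directions cannot be omitted.

\begin{proposition}[Counterexamples]\label{prop:limits}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},noitemsep,topsep=2pt]
\item No planar convex body of minimal width one minimizes $\E_k$ in that
class for all bounded $k\geq0$.
\item Let $K$ be a regular Reuleaux pentagon of width one. For every
position of $\Rt$ there is a vector $z$ with
$|K\cap(K+z)|<|\Rt\cap(\Rt+z)|$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $k=1$ the only minimizer is the equilateral triangle, by P\'al's
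theorem \cite{Pal}. Its diameter exceeds one. For $k=\ind_{(1,\infty)}$
its energy is therefore positive, while that of $\Dk$ is zero.

(ii) The directions of the five diagonals of $K$ differ by multiples of
$\pi/5$. Hence some side of the equilateral triangle spanning $\Rt$ has a
direction $\nu$ parallel to none of them. One of $\pm\nu$ is then interior
to the normal cone at a vertex of $K$. For some $\eta>0$, a chord parallel
to $\nu$ on a line at distance $p$ from this vertex has length at most
$1-\eta p$. With $z=(1-\delta)\nu$, slicing gives
$|K\cap(K+z)|=O(\delta^2)$. In $\Rt$, the chord at a small distance $p$
from the chosen side, toward the third vertex, has length
$2\sqrt{1-p^2}-1\geq1-2p^2$. Thus $|\Rt\cap(\Rt+z)|$ is at least a
positive multiple of $\delta^{3/2}$. Take $\delta$ small.
\end{proof}

\begin{remark}
A third classical random chord joins two independent uniform boundary
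points. Its distribution is not given by a formula such as
\eqref{eq:tails}, and we do not know whether it satisfies the
corresponding lower bound.
\end{remark}

\section{The sphere and the hyperbolic plane}\label{sec:curved}
Let $\kappa=1$ on the sphere and $\kappa=-1$ in the hyperbolic plane. We
write $\sn,\cs,\tn$ for the circular or hyperbolic sine, cosine and
tangent, and put
\[
 c=\cs w>0,\qquad h=\sn w,\qquad\text{so that}\quad c^2+\kappa h^2=1 .
\]
Lines are now geodesics. Constant width $w$ is understood in Dekster's
sense: property (W) holds with inner normal segments of length $w$ and
diameter $w$. By \cite[Proposition~4.3]{BS}, for a compact set of diameter
$w$ this is equivalent to \eqref{eq:complete} with disks of radius $w$.
A Reuleaux triangle is the intersection of three such disks whose centers
are at mutual distance $w$, and it has constant width $w$ \cite{BS}.

The consequences of (W) drawn in Section~\ref{sec:chords}, together with
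Lemmas~\ref{lem:acute} and~\ref{lem:moving}, hold with the same proofs.
They use only convexity and the first variation of distance. The density
of oriented geodesics is still $\sin a\dd a\dd s$ \cite{Santalo}, so
\eqref{eq:tails} is unchanged. We need to recompute the formulas in
Lemmas~\ref{lem:holditch} and~\ref{lem:arcs}.

\subsection{The moving chord identity}
Let $X(s)$ be the unit vector at $\gamma(s)$ pointing to $\gamma(u(s))$,
and let $\vartheta'(s)$ be its rate of rotation relative to parallel
transport. The normal component $j$ of the Jacobi field of the moving
chord satisfies
\[
 j''+\kappa j=0,\qquad j(0)=-\sin\alpha,\qquad j'(0)=\vartheta',\qquad
 j(\ell)=u'\sin\beta .
\]
Together with the constancy of the length, this replaces
\eqref{eq:moving} by
\begin{equation}\label{eq:curved-moving}
 u'\cos\beta=\cos\alpha,\qquad
 u'\sin\beta+\cs\ell\,\sin\alpha=\sn\ell\;\vartheta' .
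\end{equation}
The field $X$ makes one turn relative to a smooth orthonormal frame on a
neighborhood of $K$. Stokes' theorem for the connection form of this frame
gives $\int\vartheta'\dd s=2\pi-\kappa|K|$. With
$A^\pm=\int_{\partial K}\sin\alpha^\pm\dd s$, we obtain
\[
 A^-+\cs\ell\;A^+=\sn\ell\,(2\pi-\kappa|K|).
\]
Reversing the orientation exchanges $A^+$ and $A^-$. Adding the two
identities gives
$P(K)\av{\sin\alpha_\ell}_K=\tn(\ell/2)(2\pi-\kappa|K|)$. As
$\ell\uparrow w$, the angle $\alpha_\ell$ tends to $\pi/2$ at every
regular point. We recover Barbier's relation and the required identity:
\begin{equation}\label{eq:curved-mean}
 P(K)=(2\pi-\kappa|K|)\tn\frac w2,\qquad
 \av{\sin\alpha_\ell}_K=\frac{\tn(\ell/2)}{\tn(w/2)} .
\end{equation}
The perimeter now depends on $K$, but the mean of $\sin\alpha_\ell$ does
not.

\subsection{The comparison arcs}\label{sec:curved-arcs}
The base angle of the isosceles triangle with sides $w,w,m$ satisfies
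$\cos b(m)=\tn(m/2)/\tn w$. As $m$ increases from $0$ to $w$, it decreases
from $\pi/2$ to the angle $\omega$ in \eqref{eq:Lambda}, because
$\tn(w/2)/\tn w=c/(1+c)$. Define $t$, $W$ and $\varphi$ as before, using
circles of radius $w$. The proof of monotonicity in Lemma~\ref{lem:arcs}
uses only these properties of $b$. Hence the index is nonincreasing, and
$t,\varphi\in(0,\omega]$.

In the standard quadric model, two points $p,q$ at distance $d$ satisfy
$\cs d=p_0q_0+\kappa(p_1q_1+p_2q_2)$. We may take
\begin{gather*}
 W=(1,0,0),\qquad x'=(c,h,0),\qquad y=(c,h\cos\varphi,h\sin\varphi),\\
 x=\bigl(1-\kappa h^2(1-\cos t),\ ch(1-\cos t),\ h\sin t\bigr).
\end{gather*}
This gives $\cs\ell=c+\kappa h^2\Lambda(t,\varphi)$. Thus
\eqref{eq:linkage} becomes
\[
 \Lambda(t,\varphi)=e,\qquad e=\frac{\kappa(\cs\ell-c)}{h^2}.
\]
The level $e$ decreases from $v_*=1/(1+c)$ to zero as $\ell$ increases
from $0$ to $w$. The law of cosines in the triangles $x'Wy$ and $x'xy$
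reads
\[
 1-\kappa h^2(1-\cos\varphi)=\cs m=c\cs\ell+\kappa h\sn\ell\,\sin\alpha .
\]
Substituting $1-\cos\varphi=v_*-F_e(T_e)$ and $\kappa h^2v_*=1-c$, we find
\begin{equation}\label{eq:curved-profile}
 \sin\alpha_\ell=\frac{\tn(\ell/2)}{\tn w}+\frac{h}{\sn\ell}\,F_e(T_e).
\end{equation}

\subsection{Completion of the proof}\label{sec:curved-final}
Arclength on a circle is proportional to the central angle, so
Lemma~\ref{lem:reuleaux} is unchanged. The chain \eqref{eq:chain} follows
from that lemma, \eqref{eq:curved-mean} and \eqref{eq:curved-profile}.
Lemma~\ref{lem:ratio} was proved for every $c>0$. The proof of
Theorem~\ref{thm:order} therefore applies, with \eqref{eq:curved-profile}
in place of the first formula in \eqref{eq:sine-profile}. In the equality
case for the disk, \eqref{eq:curved-moving} shows that the closed curve
$\partial K$ has constant geodesic curvature, so it is a circle. Together
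with \eqref{eq:tails}, this completes the proof of
Theorem~\ref{thm:main}.\qed

\begin{remark}
By Santal\'o's formula \cite{Santalo} and \eqref{eq:curved-mean}, the mean
of $\sigma_K$ is
\[
 \frac{\pi|K|}{P(K)}=\frac{\pi|K|}{(2\pi-\kappa|K|)\tn(w/2)} .
\]
This is strictly increasing in $|K|$. Hence Theorem~\ref{thm:main}
contains the area inequalities of \cite{Leichtweiss,Araujo,BS} for these
widths, with their equality cases.
\end{remark}

\appendix
\section{Moving chords on a boundary with corners}\label{app:moving}
Let $\gamma:\R\to\partial K$ be the periodic counterclockwise arclength
parametrization, and let $d(s,u)$ be the distance between $\gamma(s)$ and
$\gamma(u)$. Fix $\ell$ strictly between zero and the width. Let $u(s)$ be
the least $u>s$ with $d(s,u)=\ell$.

\begin{lemma}\label{lem:moving}
The function $u$ is an increasing bi-Lipschitz homeomorphism of $\R$, and
$u(s+P(K))=u(s)+P(K)$. The direction of the chord from $\gamma(s)$ to
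$\gamma(u(s))$ is Lipschitz and makes one full turn per period. For almost
every $s$, both endpoints are regular and the angles at these endpoints
are $\alpha^+(\gamma(s),\ell)$ and $\alpha^-(\gamma(u(s)),\ell)$.
\end{lemma}
\begin{proof}
Fix $s_0$ and put $u_0=u(s_0)$. By Lemma~\ref{lem:acute}, all supporting
lines at the two endpoints make acute angles with the chord. A limit of
supporting lines is a supporting line. Hence there are $\delta,\eta>0$
such that the one-sided derivatives of the Lipschitz function $d$ satisfy
\[
 \eta\leq\partial_ud\leq1,\qquad\eta\leq-\partial_sd\leq1
 \qquad\text{for }|s-s_0|\leq\delta,\ |u-u_0|\leq\delta .
\]
Near $(s_0,u_0)$, the set $\{d=\ell\}$ is therefore the graph of a function
with difference quotients in $[\eta,1/\eta]$. For $s$ near $s_0$, uniform
continuity gives $d(s,u)<\ell$ when $s\leq u\leq u_0-\delta$. Thus this
function is $u(s)$. Periodicity and compactness prove the first assertion
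and the Lipschitz continuity of the direction.

The chord points into the interior of $K$. Its direction is therefore
never opposite to the direction from $\gamma(s)$ to a fixed interior
point. The two direction fields are homotopic, and the second makes one
full turn.

Since $u$ is injective, both $x=\gamma(s)$ and $y=\gamma(u(s))$ are regular
outside a countable set of parameters. The angle at $x$ is
$\alpha^+(x,\ell)$ by definition. The point $x$ is one of the two points
$y^\pm(y,\ell)$. The angle $\beta$ at $y$, on the side of the arc from $x$,
is acute. The angle on the other side is thus obtuse, and
Lemma~\ref{lem:acute} excludes $x=y^+(y,\ell)$. Hence $x=y^-(y,\ell)$ and
$\beta=\alpha^-(y,\ell)$.
\end{proof}

\end{document}
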